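# Top-label and class-wise calibration, and the price of summing to one

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiclass predictor is normalized if its class probabilities sum to one. Gupta and Ramdas proved distribution-free guarantees for top-label and class-wise histogram binning. Their guarantees concern two different predictors, do not control accuracy, and are lost under normalization. We construct one predictor that has both guarantees and a near-optimal Brier score, and we determine how close to normalized it can be. With $L$ classes, $n$ calibration points and target error $\varepsilon$, put $\gamma=L/(n\varepsilon^2)$. Up to powers of $\log L$, our predictor has top-label error $\varepsilon$, class-wise error $\varepsilon/L$ and excess Brier score $O(\gamma^2)$. Its probabilities sum to one exactly when $n\gtrsim L/\varepsilon^3$, and to within $O(\gamma)$ otherwise. Below this threshold, both $\gamma^2$ and $\gamma$ are optimal for every $L\ge3$. Exact normalization therefore has a polynomial statistical cost. For excess Brier score $\varepsilon$ and $L\ge\log(1/\varepsilon)$, it raises the sample complexity from $\widetilde\Theta(L\varepsilon^{-5/2})$ to $\widetilde\Theta(L\varepsilon^{-3})$.

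## 1 Introduction

A classifier that reports probabilities makes two promises. Consider a triage model that announces flu 0.6, cold 0.3 and allergy 0.1. First, each number should be right in the long run: about 60% of the patients given 0.6 for flu should have flu. Second, the three numbers should sum to one. This paper measures the cost of keeping both promises without making the model less accurate.

Formally, let $(X,Y)\sim P$ take values in $\mathcal X\times[L]$, with $L\ge3$. We are given a base model $\mathbf g:\mathcal X\to\Delta^{L-1}$ with top-label $c(x)=\arg\max_l g_l(x)$. Ties are always broken by index. A *calibrator* uses $\mathbf g$ and an i.i.d. sample $\mathcal D\sim P^n$ to produce a predictor $\mathbf h:\mathcal X\to[0,1]^L$. Its top-label and class-wise expected calibration errors are
$$
\text{TL-ECE}(c,\mathbf h)=\mathbb E\,|P(Y=c\mid c,h_c)-h_c|,\qquad
\text{CW-ECE}(\mathbf h)=\frac1L\sum_{l=1}^L\mathbb E\,|P(Y=l\mid h_l)-h_l|,
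$$
where the argument $X$ is suppressed.

Gupta and Ramdas (2022, Theorems 1 and 2) analyze two multiclass versions of histogram binning, or HB (Zadrozny and Elkan, 2001; Gupta and Ramdas, 2021). With $k$ points per bin, one version has expected TL-ECE at most $\sqrt{1/2k}$ and the other has expected CW-ECE at most $\sqrt{1/2k}$, up to a negligible tie-breaking term. The class-wise predictor is not normalized. They find experimentally that normalizing it worsens calibration, and leave open whether a normalized version has a similar guarantee. Later authors have objected that unnormalized outputs are hard to interpret (Arad and Rosset, 2025; Resin, 2026).

In Section 2, we introduce measures of accuracy and normalization. In Section 3, we give a single predictor that satisfies both ECE bounds and controls both measures (Theorem 1). In Section 4, we prove matching lower bounds for all calibrators (Theorem 2). These show that, in the worst case, no way of normalizing avoids the loss. The algorithms are stated formally in Appendices A and B, and the proofs are in Appendix C.

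## 2 Adding accuracy and normalization to calibration

Predictors may use fresh randomness at test time. The symbol $\mathbb E$ averages over this randomness and the test point, while $\mathbb E_{\mathcal D}$ averages over training. We write $Y_l=\mathbf 1\{Y=l\}$ and $\mathbf e_Y=(Y_1,\dots,Y_L)$ for the test label. The norm $\|\cdot\|$ is Euclidean. The positive constants $C$ and $c_0$, and those hidden in $\lesssim$, are absolute and may change between statements.

A calibration bound alone can be met by ignoring $\mathbf g$. We therefore also track the *excess Brier score* and the *normalization defect*,
$$
\mathrm{Exc}(\mathbf h)=\mathbb E\|\mathbf h-\mathbf e_Y\|^2-\mathbb E\|\mathbf g-\mathbf e_Y\|^2,\qquad
\mathrm{Def}(\mathbf h)=\mathbb E\Big|\sum_l h_l-1\Big|.
$$
The classical way to remove the defect is to divide by the sum (Zadrozny and Elkan, 2002). This can fail even with unlimited data.

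**Example 1.** Let $X$ be uniform on $\{a,b\}$. Ideal one-versus-all recalibration replaces $g_l$ by $P(Y=l\mid g_l)$.

| $x$ | $Y$ | $\mathbf g(x)$ | Recalibrated | Divided by the sum |
|---|---|---|---|---|
| $a$ | 1 | $(0.5,0.2,0.3)$ | $(1,0,1/2)$ | $(2/3,0,1/3)$ |
| $b$ | 3 | $(0.2,0.5,0.3)$ | $(0,0,1/2)$ | $(0,0,1)$ |

The recalibrated predictor has CW-ECE zero and defect $1/2$. After division, the defect is zero and the CW-ECE is $1/9$. ∎

One notation covers all the calibration errors we need. A *selector* $\sigma$ maps a feature $x$ and a prediction $\mathbf v$ to a set of classes. Define
$$
\begin{aligned}
\mathrm{Err}_\sigma(\mathbf h)&=\sum_l\mathbb E\,\Big|\mathbb E\big[(Y_l-h_l)\mathbf 1\{l\in\sigma(X,\mathbf h)\}\mid h_l\big]\Big|\\
&=\sup_{w}\ \mathbb E\sum_{l\in\sigma(X,\mathbf h)}w_l(h_l)(Y_l-h_l),
\end{aligned}\tag{1}
$$
where the supremum is over measurable $w_l:[0,1]\to[-1,1]$. Let $\mathcal S$ consist of the following $L+2$ selectors.

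| Selector | Classes selected | $\mathrm{Err}_\sigma$ |
|---|---|---|
| $\sigma_{\rm all}$ | all of $[L]$ | $L\cdot\text{CW-ECE}$ |
| $\sigma_0$ | $c(x)$ | $\text{TL-ECE}(c,\mathbf h)$ |
| $\sigma_r$, $r\in[L]$ | the class ranked $r$-th by $\mathbf v$ | TL-ECE of the $r$-th label of $\mathbf h$ |

The selectors $\sigma_1,\dots,\sigma_K$ express top-$K$-label calibration. The corresponding confidence errors are no larger, by Jensen's inequality. Thus $\mathcal S$ covers every multiclass-to-binary notion in Table 1 of Gupta and Ramdas (2022).

## 3 One calibrator for top-label and class-wise calibration

Binning works because each class probability takes few values. To keep this property under normalization, we need a small set of values that is still rich enough for every probability vector to be rounded to it with the sum preserved.

Our first calibrator uses a floating-point grid with $O(B\log L)$ values, on which the total rounding error is at most $7/B$ for every $L$. Its output is normalized, and all errors in $\mathcal S$ are $O(1/B+\sqrt{LB\log L/n})$. Our second calibrator applies binning to this output. That removes the term $1/B$ from the calibration error and introduces a defect instead. Choosing between the two gives the following result.

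**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $\gamma=L/(n\varepsilon^2)$, and assume $\gamma\log L\le c_0$. There is a calibrator, using $\mathrm{poly}(n,L)$ arithmetic operations, whose output satisfies, for every $\mathbf g$ and $P$,*
$$
\mathbb E_{\mathcal D}\,\text{TL-ECE}(c,\mathbf h)\le\varepsilon,\qquad
\mathbb E_{\mathcal D}\,\text{CW-ECE}(\mathbf h)\le\varepsilon/L,
$$
$$
\mathbb E_{\mathcal D}\,\mathrm{Exc}(\mathbf h)\le C(\gamma\log L)^2,\qquad
\mathbb E_{\mathcal D}\,\mathrm{Def}(\mathbf h)\le C\gamma\log L.
$$
*If $\gamma\log L\le c_0\varepsilon$, then $\mathbf h$ is exactly normalized and $\mathbb E_{\mathcal D}\max_{\sigma\in\mathcal S}\mathrm{Err}_\sigma(\mathbf h)\le\varepsilon$.*

To compare with Gupta and Ramdas, take $\varepsilon=\sqrt{1/2k}$, so that $\gamma=2Lk/n$. The top-label bound is then theirs, the class-wise bound is smaller by a factor of $L$, and one predictor satisfies both. They assume that every class is predicted at least $k$ times, whereas we assume only that $n\gtrsim kL\log L$. Normalization is exact for $k\lesssim(n/(L\log L))^{2/3}$. Appendix B also gives a counterpart of their conditional guarantee.

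**Remark 1 (Earlier guarantees).** Noarov et al. (2023) observed that their online method can achieve class-wise or top-label calibration with forecasts that sum to one, and can compete with a base model. Summing their per-event bounds over $B$ bins per class bounds a binned version of $L\cdot\text{CW-ECE}$ by $\widetilde O(L\sqrt{B/n})$. Our corresponding term is $O(\sqrt{LB\log L/n})$, and we condition on the exact reported values.

For binary labels, Hu et al. (2026) obtain error $\varepsilon$ and excess loss $\varepsilon^2$ in the optimal $\Theta(\varepsilon^{-3})$ online rounds, and Sun et al. (2023) analyze the accuracy lost by HB. Bairaktari and Nguyen (2025) give normalized predictors for a different, $\ell_p$ notion of error with $p>1$. The $\ell_1$ version of that notion is canonical calibration, which takes exponentially many samples in $L$ to test (Gopalan et al., 2024).

## 4 Lower bounds: the price of normalization

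Say that a calibrator has *guarantee* $(\varepsilon,\rho,\nu)$ if, for every $\mathcal X$, $\mathbf g$ and $P$,
$$
\mathbb E_{\mathcal D}[L\cdot\text{CW-ECE}]\le\varepsilon,\qquad
\mathbb E_{\mathcal D}\,\mathrm{Exc}\le\rho,\qquad
\mathbb E_{\mathcal D}\,\mathrm{Def}\le\nu .
$$
Both the calibrator and its output may be randomized. The next example describes the obstruction informally.

**Example 2.** Let $X=(a_1,a_2)$ be uniform on $[K]^2$, put $\delta=1/(32K^2)$, and set
$$
g_1=\tfrac14+\delta(K+1)a_1,\qquad g_2=\delta Ka_2,\qquad g_3=1-g_1-g_2 .
$$
Suppose $\mathbf g$ is nearly correct. The first two scores take $K$ values each, with gaps of order $1/K$. A calibrated predictor can move these values by $\delta$ only by mixing points across the gaps, at a Brier cost of order $\delta/K$. With a smaller budget, it must keep them nearly unchanged.

Normalization then forces it to distinguish all $K^2$ values of $g_3$, each of which carries its own sampling error. An unnormalized predictor with a Brier budget of the same order, $K^{-3}$, can merge these values into $O(K^{3/2})$ bins. ∎

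Using $d$ such classes in place of two gives the general bound.

**Theorem 2.** *Suppose a calibrator using $n$ points has guarantee $(\varepsilon,\rho,\nu)$, and that $\gamma=L/(n\varepsilon^2)\le1$.*

*(a) If $\varepsilon\le c_0\gamma$, then $\rho\ge c_0\gamma^2$. This remains true if $L\cdot\text{CW-ECE}$ is replaced by TL-ECE, for the top-label of either $\mathbf g$ or $\mathbf h$.*

*(b) For every integer $1\le d\le L-1$ with $d^2\varepsilon\le c_0\gamma$,*
$$
\nu\ge\frac{c_0\gamma}{d^2}\qquad\text{or}\qquad\rho\ge\frac{c_0\gamma^{1+1/d}}{d^3}.
$$

Consider the range $n\lesssim L/\varepsilon^3$, and ignore powers of $\log L$. By (a), the excess Brier score in Theorem 1 is optimal. By (b) with $d=2$, so is the defect, even among calibrators that are allowed an excess of a small multiple of $\gamma^{3/2}$. Hence the threshold for exact normalization in Theorem 1 is also optimal.

These conclusions can be stated as sample complexities. Let $n_{\rm free}$ and $n_{\rm norm}$ be the least sample sizes that permit the guarantees $(\varepsilon,\rho,\infty)$ and $(\varepsilon,\rho,0)$, respectively.

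**Corollary 1.** *Let $\varepsilon\le c_0$, $\varepsilon^2\le\rho\le\varepsilon$ and $\lambda=\min(L,\log(1/\varepsilon))$. Then*
$$
\frac{L}{\varepsilon^2\sqrt\rho}\lesssim n_{\rm free}\lesssim\frac{L\log L}{\varepsilon^2\sqrt\rho},\qquad
\frac{L}{\lambda^3\varepsilon^2\max(\varepsilon,\rho^{1-1/L})}\lesssim n_{\rm norm}\lesssim\frac{L\log L}{\varepsilon^3}.
$$
*If $\rho\le\varepsilon^{3/2}$, then $n_{\rm norm}\gtrsim L/\varepsilon^3$.*

The table lists some cases, with logarithmic factors omitted.

| Excess Brier score | Classes | $n_{\rm free}$ | $n_{\rm norm}$ |
|---|---|---|---|
| $\varepsilon^2$ | $L\ge3$ | $L\varepsilon^{-3}$ | $L\varepsilon^{-3}$ |
| $\varepsilon^{3/2}$ | $L\ge3$ | $L\varepsilon^{-11/4}$ | $L\varepsilon^{-3}$ |
| $\varepsilon$ | $L\ge\log(1/\varepsilon)$ | $L\varepsilon^{-5/2}$ | $L\varepsilon^{-3}$ |
| $\varepsilon$ | $L\ge3$ | $L\varepsilon^{-5/2}$ | between $L\varepsilon^{-3+1/L}$ and $L\varepsilon^{-3}$ |

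**Remark 2 (Earlier lower bounds).** Part (a) follows a known pattern: accuracy forces many distinct predictions, and each carries sampling noise. Collina et al. (2026a) and Hu et al. (2026) use this pattern for binary online prediction. Gibbs and Tibshirani (2025) and Collina et al. (2026b) prove related batch bounds for calibrated multiaccuracy and multicalibration. We know of no earlier result that separates normalized from unnormalized calibration, as part (b) does.

## 5 Conclusion

We have shown that (i) top-label and class-wise guarantees can be obtained from one predictor with near-optimal accuracy and normalization, and (ii) exact normalization has a polynomial cost as soon as there are three classes.

Some gaps remain. The bounds differ by logarithmic factors. We have not determined $n_{\rm norm}$ when $\rho$ is much larger than $\varepsilon^{L/(L-1)}$. Our conditional guarantee holds only for the approximately normalized predictor. Finally, the results are worst-case statements, and we have not tested the algorithms empirically.

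# Appendix

## A Distribution-free calibration on the simplex

### A.1 Formal algorithm

Fix an integer $B\ge1$ and put $J=\lceil\log_2L\rceil$. With $i$ and $j$ ranging over integers, define
$$
A=\{j2^{-i}/B:\ 0\le i\le J,\ 0\le j\le B+2\}\cap[0,1],
$$
$$
V=\Delta^{L-1}\cap A^L,\qquad N=L(B+3)(J+1).
$$
Then $L|A|\le N\le14LB\log L$.

**Proposition 1.** *There is an efficiently computable map $\mathrm{rd}:\Delta^{L-1}\to V$ such that $\|\mathrm{rd}(\mathbf p)-\mathbf p\|_1\le7/B$ and $\|\mathrm{rd}(\mathbf p)-\mathbf p\|^2\le7/B^2$ for all $\mathbf p$.*

On this grid we run defensive forecasting (Vovk et al., 2005; Chernov et al., 2010). As in Noarov et al. (2023), each round solves a zero-sum game. We weight accuracy and calibration unequally, as Hu et al. (2026) do, and finish with an online-to-batch conversion, as in Collina et al. (2026b).

Let $\tau=1/(2B^2)$ and $\eta=\min(1,\sqrt{2N/n})$. For $\sigma\in\mathcal S$ and $w\in\{\pm1\}^{[L]\times A}$, put
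$$
\phi_{\sigma,w}(x,\mathbf v,y)=\sum_{l\in\sigma(x,\mathbf v)}w_l(v_l)(\mathbf 1\{y=l\}-v_l),\qquad
\psi(x,\mathbf v,y)=\|\mathbf v-\mathbf e_y\|^2-\|\mathbf g(x)-\mathbf e_y\|^2 .
$$
The *tests* are the functions
$$
T_{\sigma,w}=\eta\phi_{\sigma,w}-7\eta/B-\eta^2/2,\qquad T_0=\psi/2-7/B^2 .
$$

> **Algorithm 1: Simplex calibrator**
>
> **Input:** $\mathbf g$, data $(x_1,y_1),\dots,(x_n,y_n)$, and $B$.
>
> 1. Set $W_1(T_0)=1-\tau$, and divide weight $\tau$ equally among the other tests.
> 2. For $t=1,\dots,n$, let $F_t=\sum_TW_t(T)e^T/\sum_TW_t(T)$. For each $x$, let $\pi_t(x)$ be the distribution on $V$ supplied by Proposition 2, which satisfies
> $$\max_y\ \mathbb E_{\mathbf v\sim\pi_t(x)}F_t(x,\mathbf v,y)\le1+\tau/n.\tag{2}$$
> Then set $W_{t+1}(T)=W_t(T)\exp\big(\mathbb E_{\mathbf v\sim\pi_t(x_t)}T(x_t,\mathbf v,y_t)\big)$.
> 3. Return the predictor $\mathbf q$ that, given $x$, draws $t$ uniformly from $[n]$ and outputs $\mathbf v\sim\pi_t(x)$.

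**Proposition 2.** *Given $x$ and the earlier rounds, a distribution satisfying (2) can be computed with $\mathrm{poly}(n,L,B)$ arithmetic operations, counting exponentials as single operations.*

### A.2 Calibration guarantees

**Theorem 3.** *For every $\mathbf g$ and $P$, the output $\mathbf q$ of Algorithm 1 is normalized, and*
$$
\mathbb E_{\mathcal D}\max_{\sigma\in\mathcal S}\mathrm{Err}_\sigma(\mathbf q)\le\frac7B+5\sqrt{\frac Nn},\qquad
\mathbb E_{\mathcal D}\,\mathrm{Exc}(\mathbf q)\le\frac{17}{B^2}.
$$
*With probability at least $1-\alpha$, the maximum is at most $7/B+5\sqrt{(N+\log(1/\alpha))/n}$.*

**Remark 3 (Deterministic predictions).** If $\mathbf g(X)$ has no atoms, test-time randomness can be removed by cell rounding, a device from deterministic multicalibration (Noarov and Roth, 2026; Okoroafor, 2026). Order the simplex lexicographically and cut it at the $n$ observed scores. Draw one independent seed for each cell, and use it for all predictions in that cell. The expected Brier score is unchanged.

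The cell masses $m_j$ satisfy $\mathbb E_{\mathcal D}\sum_jm_j^2=2/(n+2)$, the chance that two further points are adjacent in the order. Fix $\sigma$, and let $Z_{j,l,a}$ be the contribution of cell $j$ to $\mathbb E[(Y_l-a)\mathbf 1\{q_l=a,\,l\in\sigma\}]$. Cauchy–Schwarz gives $\sum_{l,a}Z_{j,l,a}^2\le2m_j^2$. Given the data, these variables are independent across cells. So the expected value of $\mathrm{Err}_\sigma$ grows by at most $\mathbb E_{\mathcal D}(2N\sum_jm_j^2)^{1/2}\le2\sqrt{N/n}$.

## B Removing the rounding error using histogram binning

### B.1 Formal algorithm

A *cell* is now a triple $(l,f,a)\in[L]\times\{0,1\}\times A$. A point belongs to it if $\mathbf 1\{c(x)=l\}=f$ and $q_l(x)=a$. The cells that share $(l,f)$ form a *row*. There are $2L$ rows and at most $2N$ cells.

> **Algorithm 2: Rebinned simplex calibrator**
>
> **Input:** $\mathbf g$, two independent samples of size $n$, $B$, and a minimum bin size $k\ge1$.
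>
> 1. Run Algorithm 1 on the first sample. Evaluate $\mathbf q$ independently at each point of the second.
> 2. Scan each row in increasing order of $a$, closing a bin as soon as it holds at least $k$ points of the second sample. Add leftover cells to the last bin. A row with fewer than $k$ points forms one bin.
> 3. Given $x$, draw $\mathbf q(x)$ once. Let $h_l(x)$ be the frequency of label $l$ in the class-$l$ bin to which $x$ belongs, or zero if that bin is empty.

### B.2 Calibration guarantees

**Theorem 4.** *Let $n\ge2N$ and $\beta=1/B+\sqrt{N/n}+L(k-1)/n$. For every $\mathbf g$ and $P$, the output of Algorithm 2 satisfies the following.*

*(a) $\mathbb E_{\mathcal D}\max\{\text{TL-ECE}(c,\mathbf h),\,L\cdot\text{CW-ECE}(\mathbf h)\}\le6\sqrt{N/n}$.*

*(b) $\mathbb E_{\mathcal D}\mathrm{Def}(\mathbf h)\le42\beta$ and $\mathbb E_{\mathcal D}\mathrm{Exc}(\mathbf h)\le101\beta$. If $k=1$, then $\mathbb E_{\mathcal D}\mathrm{Exc}(\mathbf h)\le17/B^2+2N/n$.*

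*(c) With probability at least $1-\alpha$, the following implication holds. If $c$ predicts every class at least $k$ times on the second sample, then*
$$
|P(Y=l\mid c=l,h_l=r)-r|\quad\text{and}\quad|P(Y=l\mid h_l=r)-r|
$$
*are at most $\sqrt{\log(2N^2/\alpha)/2k}$ for all $l$ and $r$ whose conditioning event has positive probability.*

Part (c) gives both conditional guarantees of Gupta and Ramdas for one predictor, with $N^2$ in place of $n/k$ inside the logarithm. We do not recover their marginal bound, whose logarithm involves only $\alpha$.

## C Proofs

The proofs follow the order of the statements. Theorem 1 is deduced from Theorems 3 and 4, which are proved independently of it.

### C.1 Proof of Theorem 1

Take $c_0=1/56000$ and $B=\lfloor1/(2000\gamma\log L)\rfloor$. Then $1\le B\le n$, $1/B\le4000\gamma\log L$ and $N/n\le0.007\varepsilon^2$.

If $7/B\le\varepsilon/2$, run Algorithm 1. Since $5\sqrt{N/n}\le\varepsilon/2$, Theorem 3 gives every claim. This case includes all $\gamma$ with $\gamma\log L\le c_0\varepsilon$.

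Otherwise $\varepsilon<14/B$. Run Algorithm 2 with $k=1$ on two samples of size $n'=\lfloor n/2\rfloor\ge n/3$. Since $N/n'\le0.021\varepsilon^2$, Theorem 4 applies, and both calibration errors in its part (a) are at most $\varepsilon$. Also $\beta\le4/B$ and $17/B^2+2N/n'\le26/B^2$. This gives the bounds on the defect and the excess. ∎

### C.2 Proof of Theorem 2

We first show, by Assouad's method, that a calibrated predictor must often differ from $\mathbf g$. We then show that it can do so only by paying in accuracy or in normalization. Part (a) uses the construction with $d=1$.

**The base model.** Let $M$ be the least power of two with $M\ge5120d/\gamma$, so that $M\le10240d/\gamma$. Factor it as $M=K_1\cdots K_d$, with powers of two $K_1\le\dots\le K_d\le2M^{1/d}$. Put $\Pi_i=K_1\cdots K_i$, with $\Pi_0=1$, and
$$
\omega_i=\Pi_{d-1}+\Pi_{i-1}\ \ (i<d),\qquad\omega_d=\Pi_{d-1},
$$
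$$
\delta=\frac1{16dM},\qquad D=\delta\Pi_{d-1}=\frac1{16dK_d}.
$$
Then
$$
D\ge\delta\gtrsim\gamma/d^2,\qquad D\gtrsim\gamma^{1/d}/d.\tag{3}
$$

The map $a\mapsto\sum_i\omega_ia_i$ is injective on $\prod_i[K_i]$. Indeed, the remainder of $\sum_i\omega_i(a_i-1)$ modulo $\Pi_{d-1}$ is the mixed-radix number $\sum_{i<d}\Pi_{i-1}(a_i-1)$. This determines $a_1,\dots,a_{d-1}$, and the sum then determines $a_d$. Moreover $\omega_ia_i\le2M$, so $\delta\sum_i\omega_ia_i\le1/8$.

Form $G=\lfloor L/(d+1)\rfloor\ge L/(4d)$ disjoint blocks of classes, with block $j$ consisting of $(j,0),\dots,(j,d)$. Let $X$ be uniform on the $GM$ points $x=(j,a)$. Define
$$
g_{(j,i)}(x)=\delta\omega_ia_i+\tfrac14\mathbf 1\{i=1\}\quad(1\le i\le d),\qquad
g_{(j,0)}(x)=\tfrac34-\delta\sum_i\omega_ia_i,
$$
and give all other classes score zero. The score of $c(x)=(j,0)$ is at least $5/8$, and every other score is at most $3/8$. The construction has two separation properties:

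1. Distinct points with the same top-label have top scores at least $\delta$ apart.
2. If $l\ne c(x)$, then every value of $g_l$ other than $g_l(x)$ is at distance at least $D$ from $g_l(x)$.

**The distributions.** Let $\kappa=4\varepsilon$. For a sign vector $s=(s_x)_x$, let $P_s$ have conditional label distribution
$$
\mathbf p_s(x)=\mathbf g(x)+\kappa s_x(\mathbf e_{(j,0)}-\mathbf e_{(j,1)}).
$$
For small enough $c_0$, the assumption $d^2\varepsilon\le c_0\gamma$ and the choice of $M$ give
$$
\kappa\le\delta/64,\qquad \frac{n\kappa^2}{GM}\le\frac{64d}{\gamma M}\le\frac1{80}.\tag{4}
$$

Let $s^x$ be $s$ with coordinate $x$ flipped. The $\chi^2$ divergence between $\mathbf p_s(x)$ and $\mathbf p_{s^x}(x)$ is at most $4\kappa^2(2+8)$. Hence $\mathrm{KL}(P_s^n\|P_{s^x}^n)\le40n\kappa^2/(GM)\le1/2$. By Pinsker's inequality, the laws $Q_s$ and $Q_{s^x}$ of the learned predictor are within total variation distance $1/2$.

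Below, $\bar P$ and $\bar{\mathbb E}$ average over a uniform $s$, training and testing.

**Step 1: the predictor must move.** Let $\sigma$ be $\sigma_{\rm all}$, $\sigma_0$ or $\sigma_1$, whichever appears in the guarantee. Fix a predictor $\mathbf h$. For each $x$, with $l=c(x)$, define
$$
b_x(s)=\mathbb E_{P_s}\big[(Y_l-h_l)\mathbf 1\{|h_l-g_l(x)|<\delta/2,\ l\in\sigma(X,\mathbf h)\}\big],
$$
and let $\theta_x$ be the probability that $\|\mathbf h(x)-\mathbf g(x)\|_\infty<\delta/2$. By property 1, the intervals belonging to the same class are disjoint. So (1) gives $\mathrm{Err}_\sigma(\mathbf h)\ge\sum_x|b_x(s)|$ under $P_s$.

If $\|\mathbf h(x)-\mathbf g(x)\|_\infty<\delta/2$, then $c(x)$ is also the top-label of $\mathbf h(x)$, so all three selectors contain it. Flipping $s_x$ changes the label distribution only at $x$. Therefore
$$
|b_x(s)|+|b_x(s^x)|\ge|b_x(s)-b_x(s^x)|\ge\frac{2\kappa\theta_x}{GM}.
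$$
Integrating against the measure $\min(Q_s,Q_{s^x})$ yields
$$
\mathbb E_{Q_s}|b_x(s)|+\mathbb E_{Q_{s^x}}|b_x(s^x)|\ge\frac{2\kappa}{GM}\Big(\mathbb E_{Q_s}\theta_x-\frac12\Big).
$$
Average over $s$ and sum over $x$ to get $\varepsilon\ge\kappa\big(\bar P(\|\mathbf h-\mathbf g\|_\infty<\delta/2)-\tfrac12\big)$. Since $\kappa=4\varepsilon$,
$$
\bar P(\|\mathbf h-\mathbf g\|_\infty\ge\delta/2)\ge1/4.\tag{5}
$$

**Step 2: part (a).** We have $\|\mathbf g-\mathbf p_s\|^2=2\kappa^2$ and $\mathrm{Exc}(\mathbf h)=\mathbb E\|\mathbf h-\mathbf p_s\|^2-2\kappa^2$. Thus
$$
\bar{\mathbb E}\|\mathbf h-\mathbf g\|^2\le2\rho+8\kappa^2.\tag{6}
$$
By (5), the left side is at least $\delta^2/16$. With (4), this gives $\rho\ge\delta^2/64$. For $d=1$, part (a) follows from (3).

**Step 3: part (b).** By property 2, the set $A_l=\{g_l(x):c(x)\ne l\}$ is $D$-separated. Define $w_l(t)=\mathrm{sign}(u-t)$ if $|t-u|<D/2$ for some $u\in A_l$, and $w_l(t)=0$ otherwise. We claim that for all $x$, $l$ and $t$,
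$$
w_l(t)(g_l(x)-t)\ \ge\ |g_l(x)-t|\,\mathbf 1\{l\ne c(x)\}-\frac4D(g_l(x)-t)^2.\tag{7}
$$
Suppose first that $|g_l(x)-t|<D/2$. If $l\ne c(x)$, the left side equals $|g_l(x)-t|$. If $l=c(x)$, it equals zero, because $A_l\subseteq\{0\}$ and $g_l(x)\ge5/8$. Now suppose that $|g_l(x)-t|\ge D/2$. Then the right side is at most $-|g_l(x)-t|$, which is a lower bound for the left side. This proves (7).

By (1) and $\|\mathbf g-\mathbf p_s\|_1=2\kappa$, we have $\bar{\mathbb E}\sum_lw_l(h_l)(g_l-h_l)\le\varepsilon+2\kappa$. Combining this with (6) and (7),
$$
\bar{\mathbb E}\sum_{l\ne c(X)}|h_l-g_l|\le\varepsilon+2\kappa+\frac{8\rho+32\kappa^2}{D}\le\frac\delta{16}+\frac{8\rho}D,
$$
where the last step uses (4) and $D\ge\delta$. Since $\mathbf g$ sums to one,
$$
\|\mathbf h-\mathbf g\|_\infty\le\sum_{l\ne c(X)}|h_l-g_l|+\Big|\sum_lh_l-1\Big|.
$$
By (5), the left side has mean at least $\delta/8$. Hence $\nu+8\rho/D\ge\delta/16$, so that $\nu\ge\delta/32$ or $\rho\ge\delta D/256$. Part (b) follows from (3). ∎

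### C.3 Proof of Corollary 1

The upper bounds follow from Theorem 1, with $\gamma\log L$ at most a small multiple of $\sqrt\rho$ or of $\varepsilon$.

For the lower bounds, note that a calibrator can discard points. Given $\gamma_1\le1/2$, it therefore suffices to rule out $n=\lfloor L/(\varepsilon^2\gamma_1)\rfloor$, for which $\gamma\in[\gamma_1,2\gamma_1]$.

For $n_{\rm free}$, take $\gamma_1=C\sqrt\rho\ge C\varepsilon$. For large $C$, Theorem 2(a) applies and its conclusion fails.

For $n_{\rm norm}$, take $\gamma_1=Cd^3\max(\varepsilon,\rho^{d/(d+1)})$. Theorem 2(b) applies and both of its alternatives fail. The choice $d=2$ proves the last claim of the corollary. For the general bound, choose $d=\min(L-1,\lceil\log(1/\varepsilon)\rceil)$. Then $d\lesssim\lambda$, and $\rho^{d/(d+1)}\le e^2\rho^{1-1/L}$ because $\rho\ge\varepsilon^2$.

In every case, $\gamma_1\le1/2$ once $\varepsilon$ is below an absolute constant. ∎

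### C.4 Proof of Proposition 1

Sort the classes so that $p_1\ge\dots\ge p_L$. Let $a_l$ be the least element of $\{2^{-i}:0\le i\le J\}$ that is at least $p_l$. These numbers are nonincreasing and satisfy $a_l\le2p_l+1/L$, so $\sum_la_l\le3$.

Put $b_1=a_1$ and $b_l=\max(a_l,b_{l-1}/2)$. Each $b_l$ lies in the same set of powers of two, and $b_{l-1}/2\le b_l\le b_{l-1}$. From $\sum_lb_l\le3+\frac12\sum_lb_l$ we get $\sum_lb_l\le6$.

Let $u_l=b_l/B$. Round $p_1+\dots+p_l$ down to a multiple $S_l$ of $u_l$, with remainder $r_l\in[0,u_l)$, and put $S_0=r_0=0$. Define $\mathbf v=\mathrm{rd}(\mathbf p)$ by
$$
v_l=S_l-S_{l-1}=p_l+r_{l-1}-r_l.
$$
Since $S_{l-1}$ is a multiple of $u_l$, the number $v_l$ is a nonnegative multiple of $u_l$. It is at most $p_l+r_{l-1}\le(B+2)u_l$. Since $1/u_L$ is an integer, $S_L=1$. Thus $\mathbf v\in V$.

Finally, $|v_l-p_l|\le u_{\max(l-1,1)}\le1/B$. Summing gives $\|\mathbf v-\mathbf p\|_1\le7/B$. The second bound follows from $\|\cdot\|^2\le\|\cdot\|_\infty\|\cdot\|_1$. ∎

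### C.5 Proof of Proposition 2

We first show that for every test $T$, every $\mathbf p\in\Delta^{L-1}$ and $\mathbf v=\mathrm{rd}(\mathbf p)$,
$$
\mathbb E_{y\sim\mathbf p}\,e^{T(x,\mathbf v,y)}\le1.\tag{8}
$$
We use Hoeffding's lemma: if $Z$ lies in an interval of length $\ell$, then $\log\mathbb Ee^Z\le\mathbb EZ+\ell^2/8$.

We can write $\phi_{\sigma,w}=\langle\mathbf z,\mathbf e_y-\mathbf v\rangle$, where $\|\mathbf z\|_\infty\le1$ and $\mathbf z$ does not depend on $y$. Its mean is at most $7/B$, and its range has length at most $2$. This proves (8) for $T_{\sigma,w}$.

For $T_0$, put $\mathbf z=\mathbf g(x)-\mathbf v$. Then $\psi/2=\langle\mathbf z,\mathbf e_y-\mathbf v\rangle-\|\mathbf z\|^2/2$, whose range has length at most $\sqrt2\|\mathbf z\|$. Therefore
$$
\log\mathbb E_{y\sim\mathbf p}e^{\psi/2}\le\langle\mathbf z,\mathbf p-\mathbf v\rangle-\|\mathbf z\|^2/4\le\|\mathbf p-\mathbf v\|^2\le7/B^2 .
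$$

Every test is at most $2$, so $F_t\in[0,e^2]$. For arbitrary gains in $[0,e^2]$, exponential weights on $L$ experts has average regret at most $e^2\sqrt{\log L/2m}$ after $m$ steps (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Run it with the labels as experts. When it plays $\mathbf p^i$, give label $y$ the gain $F_t(x,\mathrm{rd}(\mathbf p^i),y)$.

By (8), its own gain is at most $1$ at every step. With $m=\lceil28(n/\tau)^2\log L\rceil$, the uniform distribution on $\mathrm{rd}(\mathbf p^1),\dots,\mathrm{rd}(\mathbf p^m)$ therefore satisfies (2).

It remains to evaluate $F_t$. For fixed $\sigma$, both $W_t(T_{\sigma,w})$ and $W_t(T_{\sigma,w})e^{T_{\sigma,w}}$ have the form $\xi\exp(\sum_{l,a}w_l(a)z_{l,a})$, where $\xi$ and the $z_{l,a}$ are explicit and do not depend on $w$. The sum over $w$ is $\xi\prod_{l,a}2\cosh z_{l,a}$, which has at most $N$ factors. ∎

### C.6 Proof of Theorem 3

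Jensen's inequality and (2) give $\sum_TW_{t+1}(T)\le(1+\tau/n)\sum_TW_t(T)$. Hence $W_{n+1}(T)\le e^\tau$ for every test $T$.

For a bounded function $f(x,\mathbf v,y)$, write $\bar f_t=\mathbb E_{\mathbf v\sim\pi_t(x_t)}f(x_t,\mathbf v,y_t)$. Let $\mathbb E_{t-1}$ condition on the first $t-1$ points. These points determine $\pi_t$, so
$$
\mathbb E f(X,\mathbf q,Y)=\frac1n\sum_t\mathbb E_{t-1}\bar f_t.\tag{9}
$$

For $T_0$, the weight bound says that $\sum_t\bar\psi_t/2\le7n/B^2+\tau-\log(1-\tau)$. Since $-\log(1-\tau)\le2\tau$, we get $\sum_t\bar\psi_t\le17n/B^2$. Taking expectations and using (9) proves the bound on the excess.

If $n<2N$, the calibration bounds are trivial, because $\mathrm{Err}_\sigma(\mathbf q)\le2$. Assume therefore that $\eta=\sqrt{2N/n}$. From $N\ge3L(B+3)$ we have
$$
(1-\log2)N\ge0.9LB+2.7L\ge\tfrac12+\log(2L+4)+2\log B,
$$
and so $\tau+\log((L+2)2^N/\tau)\le N$. For every $\phi=\phi_{\sigma,w}$, the weight bound now gives
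$$
\frac1n\sum_t\bar\phi_t\le\frac7B+\frac\eta2+\frac N{n\eta}=\frac7B+\sqrt{\frac{2N}n}.
$$

Let $Z_\phi=\sum_t(\mathbb E_{t-1}\bar\phi_t-\bar\phi_t)$. Since $|\phi|\le2$, Hoeffding's lemma gives $\mathbb E_{\mathcal D}e^{\theta Z_\phi}\le e^{2n\theta^2}$ for all $\theta>0$. There are at most $e^N$ functions $\phi$. So $\max_\phi Z_\phi$ has mean at most $\sqrt{8nN}$, and it exceeds $\sqrt{8n(N+\log(1/\alpha))}$ with probability at most $\alpha$.

By (1), $\max_\sigma\mathrm{Err}_\sigma(\mathbf q)=\max_\phi\mathbb E\,\phi(X,\mathbf q,Y)$. Both calibration bounds now follow from (9), since $\sqrt2+\sqrt8<5$. ∎

### C.7 Proof of Theorem 4

Condition on the first sample. For a cell $j$ of class $l$, let $a_j$ be its grid value, $m_j$ its probability, and $z_j$ the probability that a point belongs to it and has label $l$. Hats denote frequencies in the second sample. Let $r_j$ be the prediction for the bin containing $j$. Every bin $I$ satisfies $\sum_{j\in I}(\hat z_j-r_j\hat m_j)=0$. Also $\sum_jz_j=\sum_j\hat z_j=1$.

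Put $\Delta_j=\sqrt{m_j}-\sqrt{\hat m_j}$ and $H^2=\sum_j\Delta_j^2$. Cells with $m_j=0$ can be ignored. For the others, $\Delta_j^2\le(m_j-\hat m_j)^2/m_j$, so $\mathbb E_{\mathcal D}H^2\le2N/n$.

**Part (a).** By the triangle inequality, both errors are at most
$$
\sum_I\Big|\sum_{j\in I}(z_j-r_jm_j)\Big|\le\sum_j|z_j-\hat z_j|+\sum_jr_j|m_j-\hat m_j|.
$$
The first sum has mean at most $\sum_j\sqrt{z_j/n}\le\sqrt{2N/n}$. For the second, use $|m_j-\hat m_j|\le2\sqrt{\hat m_j}|\Delta_j|+\Delta_j^2$ and $\sum_jr_j^2\hat m_j\le\sum_jr_j\hat m_j=1$. By Cauchy–Schwarz, this sum is at most $2H+H^2$. The total mean is at most $3\sqrt{2N/n}+2N/n\le6\sqrt{N/n}$.

**Part (b).** Since $m_j\le2\hat m_j+2\Delta_j^2$,
$$
\mathbb E\|\mathbf h-\mathbf q\|_1=\sum_jm_j|r_j-a_j|\le2\sum_j\hat m_j|r_j-a_j|+2H^2.\tag{10}
$$
For a nonempty bin $I$, let $\bar a$ be the $\hat m$-weighted mean of its grid values. Let $a^*$ be the value at which it was closed, or any of its values if it was never closed. Then
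$$
\begin{aligned}
\sum_{j\in I}\hat m_j|r_j-a_j|&\le\Big|\sum_{j\in I}(\hat z_j-a_j\hat m_j)\Big|+\sum_{j\in I}\hat m_j|a_j-\bar a|\\
&\le\sum_{j\in I}|\hat z_j-a_j\hat m_j|+2\sum_{j\in I}\hat m_j|a_j-a^*|.
\end{aligned}
$$
At most $2(k-1)$ points in $I$ have a value other than $a^*$, and the widths of the bins in a row sum to at most one. The last term therefore contributes at most $8L(k-1)/n$ over all bins.

Next, the bias $z_j-a_jm_j$ of cell $(l,0,a)$ is the class-wise bias at $(l,a)$ minus the bias of cell $(l,1,a)$. Hence
$$
\sum_j|z_j-a_jm_j|\le\mathrm{Err}_{\sigma_{\rm all}}(\mathbf q)+2\,\mathrm{Err}_{\sigma_0}(\mathbf q).
$$
The variances of $\hat z_j-a_j\hat m_j$ sum to at most $\mathbb E\|\mathbf e_Y-\mathbf q\|^2/n\le2/n$. Their standard deviations therefore sum to at most $2\sqrt{N/n}$. Averaging over both samples, Theorem 3 and (10) give
$$
\mathbb E_{\mathcal D}\mathbb E\|\mathbf h-\mathbf q\|_1\le2\Big(\frac{21}B+17\sqrt{\frac Nn}+\frac{8L(k-1)}n\Big)+\frac{4N}n\le42\beta.
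$$
The first two claims follow, because $\mathrm{Def}(\mathbf h)\le\mathbb E\|\mathbf h-\mathbf q\|_1$ and $\mathrm{Exc}(\mathbf h)\le\mathrm{Exc}(\mathbf q)+2\,\mathbb E\|\mathbf h-\mathbf q\|_1$.

Now let $k=1$, and put $\mu_j=z_j/m_j$. Then
$$
\mathrm{Exc}(\mathbf h)-\mathrm{Exc}(\mathbf q)=\sum_jm_j\big[(r_j-\mu_j)^2-(a_j-\mu_j)^2\big]\le\sum_jm_j(r_j-\mu_j)^2 .
$$
Each bin contains at most one nonempty cell. Given the count $n_j$ of cell $j$, the mean of $(r_j-\mu_j)^2$ is at most $1/(4n_j)$ if $n_j\ge1$, and at most $1$ otherwise. In both cases it is at most $1/(n_j+1)$. For a binomial count, $1/(n_j+1)$ has mean at most $1/((n+1)m_j)$. Summing over cells and applying Theorem 3 proves the last claim.

**Part (c).** Every bin is an interval of cells in one row, and there are at most $2L|A|^2\le N^2$ such intervals. Fix one, of class $l$. Given the number of sample points in it, their indicators of label $l$ are i.i.d. Bernoulli variables, whose mean is the conditional probability of label $l$ on the interval.

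Apply Hoeffding's inequality and a union bound. With probability at least $1-\alpha$, every interval with at least $k$ points has a label frequency within $\sqrt{\log(2N^2/\alpha)/2k}$ of its mean.

If every class is predicted at least $k$ times, then every row holds at least $k$ points, and so does every bin. Each conditioning event in (c) is a disjoint union of class-$l$ bins with prediction $r$. Averaging over these bins gives the result. ∎
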